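# The Second-Order Cost of Missing Feedback in Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much regret is caused by unknown nuisance functions when bandit feedback is missing. Rewards are binary, and missingness is ignorable given $d$ covariates whose density is bounded above and below. The observation probability and the conditional mean reward are bounded away from 0 and 1 and are Hölder smooth of known orders $\alpha$ and $\beta$. I consider policies with a polylogarithmic guarantee that is uniform over this class, and suboptimal arms that lie in its interior together with their least favorable alternative. Every such policy pulls every such arm at least $\ln T/K+c(\ln T)^\gamma$ times in expectation, where $K$ is the Lai–Robbins constant. With complete feedback, the second term has order $\ln\ln T$. The exponent is $d/(d+2\max\{\alpha,\beta\})$ when $\max\{\alpha,\beta\}\ge d/4$, and depends on both orders below this threshold. The bound is attainable at each such arm, up to a factor $(\ln\ln T)^3$ in the second term at the threshold. If $\beta\ge\alpha$, one policy attains it at all of them. If $\alpha>\beta$, the best exponent that one policy attains locally uniformly is $d/(d+2\beta)$, even when the observation probabilities are known.

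## 1 Introduction

Online services learn which action works best by trying the alternatives, and much of the feedback they request never arrives. Suppose a service sends a customer one of several offers and asks whether she is satisfied. Her characteristics are recorded whether or not she replies. If they account for the dependence between replying and being satisfied, the value of each offer is identified. Learning it involves two nuisance functions: the conditional probability of a reply and the conditional mean reward.

Palomba (2025) studies this problem and proposes a doubly-robust upper confidence bound algorithm, DR-UCB. Under rate conditions on the nuisance estimators, that paper gives a regret bound of order $\widetilde O(\sqrt T)$ in which nuisance error enters through a remainder. Its simulations show logarithmic regret on a fixed bandit. Its lower bound is the one for complete feedback, so it leaves open whether a better algorithm could avoid paying for the nuisances.

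I show that the payment is unavoidable on the logarithmic scale, and I find its order. Let rewards be binary and let the nuisances be Hölder smooth of orders $\alpha$ and $\beta$ in $d$ variables. Put $\underline s=\min\{\alpha,\beta\}/d$, $\bar s=\max\{\alpha,\beta\}/d$, and

$$
\gamma=\begin{cases}\dfrac{1}{1+2\bar s}, & \bar s\ge 1/4,\\[3mm] \dfrac{1+2\underline s-2\bar s}{1+3\underline s-\bar s}, & \bar s<1/4.\end{cases}\tag{1}
$$

Under the boundedness, uniformity and interiority conditions stated below, the smallest achievable expected number of pulls of a suboptimal arm is

$$
\frac{\ln T}{K}+\Theta\big((\ln T)^\gamma\big).
$$

The only exception is $\underline s<\bar s=1/4$, where my bounds on the second term differ by a factor $(\ln\ln T)^3$.

The lower bound holds at every interior instance, even for a policy tailored to it, and even when both nuisances happen to be constant. The exponent is positive however smooth the class is, and it tends to one as $d$ grows. A rule that pays for the product of the two nuisance errors at every pull has the right exponent only when $\alpha=\beta$.

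### 1.1 Related Work

The leading term comes from Lai and Robbins (1985) and Burnetas and Katehakis (1996). For fully observed bounded rewards, Honda and Takemura (2015) and Garivier et al. (2022) obtain a negative second term of order $\ln\ln T$. Garivier, Ménard and Stoltz (2019) give a lower bound of that order for policies with a uniform logarithmic guarantee. Assumption 1 below is a weaker form of their condition. For missing rewards, Mahrooghi et al. (2024) prove worst-case bounds with finitely many covariate values. I know of no earlier second-order bound for this problem.

The closest statistical antecedent is Robins et al. (2009), who prove the lower bound $n^{-1/2}\vee n^{-2(\underline s+\bar s)/(1+2\underline s+2\bar s)}$ for estimating a mean under ignorable missingness. I borrow their way of perturbing the two nuisances together, and the random-sign priors of Ingster and Suslina (2003). Here the hypotheses are a fixed distance apart and one error probability is exponentially small. The exponent is therefore different, and its elbow is set by the larger smoothness. Gu et al. (2026) show, for estimation with black-box learners, that the squared stochastic error of one nuisance can replace a product of errors. The first line of (1) has the same flavor.

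The role of mixtures over a composite null in optimal testing is developed by Grünwald, de Heide and Koolen (2024), and Ram and Ramdas (2026) study the resulting first-order growth rate. My test combines three existing devices: minimizing a likelihood ratio over the null (Wasserman, Ramdas and Balakrishnan, 2020), betting on doubly-robust scores (Waudby-Smith et al., 2024), and controlling bias through pairs of observations (Robins et al., 2008). The pair statistics act as goodness-of-fit tests at very high confidence, a regime studied by Diakonikolas et al. (2018).

### 1.2 Organization of the Paper

Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 concludes. The supplement contains the auxiliary lemmas and all proofs.

### 1.3 Notation

Write $\mathsf b_y(z)=y^z(1-y)^{1-z}$, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $\mathrm{kl}$ for its Bernoulli version. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on the horizon or the sample size. Arguments $X$ of functions are often omitted.

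For $f$ on $[0,1]^d$, the Hölder norm $\|f\|_s$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of top order. For vectors, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms. Fix $\kappa\in(0,1/2)$ and $L>1$, and let

$$
\mathcal H^s=\{f:[0,1]^d\to[\kappa,1-\kappa]:\ \|f\|_s\le L\}.
$$

Nets are taken in the sup norm and consist of elements of the set being covered. I use two standard facts.

- **(H1)** $\mathcal H^s$ has $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-d/s})$ (Kolmogorov and Tikhomirov, 1959).
- **(H2)** If $\Phi$ is smooth near a compact box, composition with $\Phi$ is bounded and Lipschitz in $\|\cdot\|_s$ on norm-bounded sets of functions with values in that box.

## 2 Problem Setup and Preliminaries

**Setting.** An arm is a triple $\nu=(p,q,\theta)$. A pull draws $X\in[0,1]^d$ from the density $p$. Given $X$, it draws independently $C\sim\mathsf{Be}(q(X))$ and $R\sim\mathsf{Be}(\theta(X))$. The decision-maker sees $Z=(X,C,CR)$. I identify $\nu$ with the law of $Z$ and write $\mu(\nu)=\int\theta p$ for its mean reward.

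An arm is *admissible* if $\kappa\le p\le1/\kappa$, $q\in\mathcal H^\alpha$ and $\theta\in\mathcal H^\beta$. No smoothness of $p$ is assumed. Let $\mathcal C^{\alpha,\beta}$ be the class of bandits with $A\ge2$ admissible arms. It is a subclass of the class $\mathcal C_2$ of Palomba (2025).

**Decision-maker.** A policy chooses an arm in each of $T$ rounds using past observations. It may randomize, and it knows $T$ and the parameters of the class. Let $P_a(T)$ be the total number of pulls of arm $a$. Each arm has its own i.i.d. sequence $Z_1,Z_2,\dots$, which its pulls reveal in order.

**Regret.** Let $\mu^\star=\max_a\mu(\nu_a)$ and $\Delta_a=\mu^\star-\mu(\nu_a)$. The expected regret is $\sum_a\Delta_a\mathbb E P_a(T)$.

**Goal.** The aim is to minimize $\mathbb EP_a(T)$ up to second order for each suboptimal arm. To describe the first-order term, let $\vartheta(q,\theta,\rho)$ be the positive root $y$ of

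$$
q(y-\theta)(1-\rho y)=\rho y(1-y).\tag{2}
$$

**Lemma 1.** *Let $\nu=(p,q,\theta)$ be admissible and $\mu(\nu)<\mu<1$. There is a unique $\rho\in(0,1)$ for which*

$$
\theta^*=\vartheta(q,\theta,\rho),\qquad p^*=p\,\frac{1-\rho\mu}{1-\rho\theta^*}
$$

*define an arm $\nu^*=(p^*,q,\theta^*)$. This arm has mean $\mu$. It minimizes $\mathrm{KL}(\nu\|\nu')$ over all arms $\nu'$ of mean at least $\mu$, admissible or not.*

For a suboptimal arm $a$, apply the lemma with $\mu=\mu^\star$ and put $K_a=\mathrm{KL}(\nu_a\|\nu_a^*)$.

### 2.1 Algorithms

The policy is a conservative UCB rule with a sharp elimination test. It takes as input a set $\mathcal F\subseteq\mathcal H^\beta$ of reward functions at which it should be efficient. I require that

$$
\mathcal F\text{ has }\varepsilon\text{-nets of log-cardinality }O(\varepsilon^{-1/\bar s}).\tag{3}
$$

Put $\Gamma(n)=n^\gamma$, except that $\Gamma(n)=n^{2/3}(1+\ln n)^3$ when $\underline s<\bar s=1/4$.

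#### 2.1.1 The Test Statistic

Fix a resolution $n\in\mathbb N$. Let $\varepsilon=n^{-\bar s/(1+2\bar s)}$, and let $\mathcal N_n$ be a smallest $\varepsilon$-net of $\mathcal H^{\alpha\vee\beta}$. A *guess* is a triple $G=(\hat\theta,\hat f,\hat\rho)$, where $\hat\theta$ lies in a smallest $\varepsilon$-net of $\mathcal F$, $\hat f\in\mathcal N_n$, and $\hat\rho\in\{0,1/n,\dots,1-1/n\}$. Define

$$
g(Z;\theta,y,\rho)=\ln(1-\rho y)+C\ln\frac{\mathsf b_\theta(R)}{\mathsf b_y(R)},
$$

and, for $y\in[\kappa,1-\kappa]$,

$$
\ell(Z,y)=\begin{cases}g(Z;\hat\theta,y,\hat\rho),&\beta\ge\alpha,\\[1mm] g(Z;\hat\theta,\hat\vartheta,\hat\rho)+\ln\dfrac{\mathsf b_{\hat f}(C)}{\mathsf b_y(C)},&\alpha>\beta.\end{cases}
$$

In the second case $\hat\vartheta=\vartheta(\hat f,\hat\theta,\hat\rho)$, and guesses with $\sup\hat\vartheta>1-\kappa$ are discarded. Let $\mathcal G_n$ be the set of retained guesses. The variable $y$ stands for the smoother nuisance under the null.

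The first two $y$-derivatives of $\ell$ are bounded by $B=2/\kappa^2$. For $f\in\mathcal N_n$, put

$$
\ell_f(Z)=\ell(Z,f(X))-B\varepsilon\big(|f-\hat f|(X)+\varepsilon\big),\qquad \zeta(Z)=\partial_y\ell(Z,\hat f(X)).
$$

A penalty handles variation finer than the net. At level $m$, divide $[0,1]^d$ into $k_m=2^{dm}$ dyadic cubes $I_j$ with lower corners $x_j$. Let $m_0$ and $m_1$ be the smallest levels with

$$
k_{m_0}\ge n^{1/(1+2\bar s)},\qquad k_{m_1}\ge n^{(1-\gamma)/(\underline s+\bar s)}.
$$

For each of the $D$ multi-indices $\iota$ of degree less than $\alpha\vee\beta$, let $Y^{m,\iota}(Z)\in\mathbb R^{k_m}$ have coordinates

$$
Y^{m,\iota}_j(Z)=B^{-1}\zeta(Z)\,\big(2^m(X-x_j)\big)^\iota\,\mathbf 1\{X\in I_j\}.
$$

With a small constant $c_1>0$, set

$$
\eta_m=c_1\Big(\frac{k_m^{1-\bar s}}{n}\Big)^{2/3},\qquad \lambda_m=\frac{1}{4D\,(1+\min\{m-m_0,m_1-m\})^2},
$$

$$
U_i^{m,\iota}=\sum_{t\ne t'\le i}\langle Y^{m,\iota}(Z_t),Y^{m,\iota}(Z_{t'})\rangle,\qquad W_i=\sum_{m=m_0}^{m_1}\sum_\iota\lambda_m\eta_mU_i^{m,\iota}.
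$$

The evidence that $i\le n$ pulls give against a mean of at least $\mu$ is

$$
S_{n,G}(i,\mu)=\min_{f\in\mathcal N_n}\sum_{t\le i}\ell_f(Z_t)-W_i-i\ln(1-\hat\rho\mu).
$$

It is nondecreasing in $\mu$.

#### 2.1.2 UCB with Elimination

Lemma SA-3 supplies a crude mean estimator $\tilde\mu(i,x)$ and constants $c_0,\chi$. Put

$$
b(i)=c_0(2\ln T/i)^\chi,\qquad n_0=\lceil(\ln T)^\gamma\rceil,\qquad N=\lceil(\ln T)^{1+1/\chi}\rceil.
$$

The test *rejects $\mu$ at pull $i$* if, for some $n\in\{i,\dots,N\}$ and $G\in\mathcal G_n$,

$$
S_{n,G}(i,\mu)\ge\ln\big(TN^2|\mathcal G_n|\big)+c_2\Gamma(n).\tag{4}
$$

The constants $c_1,c_2$ are those of Lemma SA-5.

**Algorithm 1.** Run the following steps until round $T$.

1. Pull every arm $n_0$ times. The *leader* is an arm that maximizes $\tilde\mu(n_0,\sqrt{n_0})$.
2. Bring the leader to $N$ pulls. From its data compute $\hat\mu=\min\{\tilde\mu(N,2\ln T)-b(N),\,1-\kappa\}$.
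3. In each later round, remove every arm other than the leader whose test has rejected $\hat\mu$ at any of its pulls so far. Among the remaining arms, pull one that maximizes $\tilde\mu(i,2\ln T)+b(i)$, where $i$ is that arm's number of pulls.

## 3 Multi-armed Bandits with Smooth Nuisances

The first assumption concerns the policy.

**Assumption 1 (Uniform guarantee).** There is $M$ such that $\mathbb EP_a(T)\le M(\ln T/\Delta_a)^M$ for all $T\ge3$, all bandits in $\mathcal C^{\alpha,\beta}$, and all suboptimal arms $a$.

This holds for any UCB rule whose bonuses are valid over the class with probability $1-O(1/T)$, grow polylogarithmically in $T$, and decay polynomially in the number of pulls. The second assumption says that the constraints of the class are slack at the arm and at its alternative.

**Assumption 2 (Regular arm).** The suboptimal arm $\nu_a=(p,q,\theta)$ is *$r$-regular* for some $r>0$, meaning that:

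- $q$, $\theta$ and $\theta^*$ take values in $[\kappa+r,1-\kappa-r]$, and $p^*$ takes values in $[\kappa+r,1/\kappa-r]$;
- $\|q\|_\alpha$, $\|\theta\|_\beta$ and $\|\theta^*\|_\beta$ are at most $L-r$;
- every nonzero gap of the bandit is at least $r$.

At a regular arm, $(p^*,q,\theta^*+\delta)$ is admissible for small $\delta>0$. Hence $K_a$ is the Lai–Robbins constant of $\mathcal C^{\alpha,\beta}$.

For example, take uniform covariates and constants $q,\theta,\mu^\star\in(\kappa,1-\kappa)$ with $\theta<\mu^\star$. Then $p^*=1$ and $\theta^*=\mu^\star$, so the arm is regular and $K_a=q\,\mathrm{kl}(\theta,\mu^\star)$.

### 3.1 Lower Bound

**Theorem 1.** *Let $\alpha,\beta>0$. Fix a bandit in $\mathcal C^{\alpha,\beta}$ with a regular arm $a$. There is $c>0$ such that every policy satisfying Assumption 1 has, for all large $T$,*

$$
\mathbb EP_a(T)\ge\frac{\ln T}{K_a}+c(\ln T)^\gamma .
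$$

The intuition is as follows. Perturb $1/q$ and $\theta^*$ by amplitudes $u$ and $v$, with the same random signs on $k$ cells. This raises the mean by order $uv$ without raising the average observed reward. The alternative can then be moved closer to the truth, which removes evidence of order $nuv$ from $n$ pulls. The oscillations add back evidence of order only $n^2\max\{u,v\}^4/k$. Maximizing the difference subject to $u\lesssim k^{-\alpha/d}$ and $v\lesssim k^{-\beta/d}$ gives (1).

### 3.2 Upper Bound

**Theorem 2.** *Let $\alpha,\beta>0$ and let $\mathcal F$ satisfy (3). Algorithm 1 satisfies Assumption 1. For every $r>0$ there are $c,T_0$ such that*

$$
\mathbb EP_a(T)\le\frac{\ln T}{K_a}+c\,\Gamma(\ln T)
$$

*for all $T\ge T_0$ and all bandits in $\mathcal C^{\alpha,\beta}$ in which arm $a$ is $r$-regular and has its reward function in $\mathcal F$.*

Every finite set satisfies (3), so the exponent in Theorem 1 is sharp at each regular arm. If $\beta\ge\alpha$, one can take $\mathcal F=\mathcal H^\beta$. Outside the case $\underline s<\bar s=1/4$, a single policy then has expected regret

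$$
\sum_{a:\Delta_a>0}\frac{\Delta_a}{K_a}\ln T+\Theta\big((\ln T)^\gamma\big)
$$

on every bandit that has suboptimal arms, all of them regular. No policy satisfying Assumption 1 improves the order of the second term on any one of these bandits.

### 3.3 Nuisance Estimation

The bonus of DR-UCB contains the product of the two nuisance errors. At the minimax regression rates, $n$ times this product has order $n^{\gamma_{\mathsf{DR}}}$, where

$$
\gamma_{\mathsf{DR}}=\frac12\Big(\frac1{1+2\underline s}+\frac1{1+2\bar s}\Big).
$$

By convexity and (1), $\gamma_{\mathsf{DR}}\ge1/(1+\underline s+\bar s)\ge\gamma$, with equality exactly when $\alpha=\beta$. Thus the product rate cannot be improved under equal smoothness, and it can be improved in every other case.

The exponent $\gamma$ is symmetric in the two nuisances. The symmetry is lost when one policy must be efficient at many instances.

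**Theorem 3.** *Let $\alpha\ge\beta$. Fix a bandit in $\mathcal C^{\alpha,\beta}$ with a regular arm $a$. Suppose a policy satisfies the bound of Assumption 1 on those bandits in $\mathcal C^{\alpha,\beta}$ that have the same observation probabilities as this one. There are $r,c>0$ with the following property. For every large $T$, some bandit that differs from the given one only in the reward function of arm $a$ has this arm $r$-regular and, with its own constant $K_a$, satisfies*

$$
\mathbb EP_a(T)\ge\frac{\ln T}{K_a}+c(\ln T)^{d/(d+2\beta)}.
$$

This bound is sharp too. After enlarging $L$, the class $\mathcal C^{\beta,\beta}$ contains $\mathcal C^{\alpha,\beta}$. Theorem 2 for the larger class gives the exponent $d/(d+2\beta)$ uniformly over $r$-regular arms. The policy in Theorem 3 may know the observation probabilities, so this cost arises even when a known fraction of rewards is missing completely at random.

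## 4 Conclusion

Under Assumptions 1 and 2, missing feedback turns the second term of optimal regret from $\ln\ln T$ into a power of $\ln T$, with exponent (1). The algorithm searches over nets and is meant to establish sharpness, not for practical use. I have not determined the exact power of $\ln\ln T$ when $\underline s<\bar s=1/4$, nor the second term at arms where a constraint of the class binds.

---

# Supplement

## SA1 Auxiliary Lemmas

The first two lemmas serve the lower bounds.

**Lemma SA-1.** *Fix a bandit with a regular arm $a$. Put $K=K_a$, $n=\lceil4\ln T/K\rceil$ and $\tau=P_a(T)\wedge n$. For each $T$, let $\Pi_0,\Pi_1$ be finitely supported priors on admissible arms. Suppose that:*

- *as $T\to\infty$, the arms in their supports converge to $\nu_a$ and $\nu_a^*$ respectively, uniformly in total variation;*
- *every arm in the support of $\Pi_1$ has mean at least $\mu^\star+1/n$, and the bound of Assumption 1 holds when it replaces arm $a$.*

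*Let $\mathbb P_0,\mathbb P_1$ describe the experiments in which arm $a$ is drawn from $\Pi_0,\Pi_1$. Let $Q_i^0,Q_i^1$ be the corresponding laws of its $i$th observation given its earlier ones. Then*

$$
\mathbb E_0\sum_{i\le\tau}\mathrm{KL}(Q_i^0\|Q_i^1)\ge\ln T-O(\ln\ln T).
$$

**Lemma SA-2.** *Partition $[0,1]^d$ into $k$ equal cubes $I_j$. Let $|h_j(Z)|\lesssim w\mathbf 1\{X\in I_j\}$ and $|h_j|\le1/2$. Put the uniform prior on laws with densities $1+\sum_j\omega_jh_j$, $\omega\in\{\pm1\}^k$, relative to a fixed law. The predictive density after $i$ observations is $1+\sum_j\hat\omega_jh_j$, where*

$$
\hat\omega_j=\tanh\sum_{t\le i}\operatorname{artanh}h_j(Z_t).
$$

*Suppose the observations are i.i.d. from an admissible arm with $|\mathbb Eh_j|\lesssim w^2/k$. If $i\le n$ and $nw^2\lesssim k$, then $\mathbb E\hat\omega_j^2\lesssim nw^2/k$.*

The remaining lemmas serve the upper bound.

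**Lemma SA-3.** *There are $c_0\ge1$, $\chi>0$ and estimators $\tilde\mu(i,x)$ based on $i$ pulls such that, for every admissible arm $\nu$ and all $i,x\ge1$,*

$$
\mathbb P\big[|\tilde\mu(i,x)-\mu(\nu)|>c_0(x/i)^\chi\big]\le e^{-x}.
$$

**Lemma SA-4.** *Let $Z_t$ be i.i.d., and let $I_1,\dots,I_k$ be disjoint with $\mathbb P[X\in I_j]\le B'/k$. Let $|Y_j(Z)|\le\mathbf 1\{X\in I_j\}$. Take an independent Poisson variable $\mathsf N$ of mean $i\le n$, and put $U=\sum_{t\ne t'\le\mathsf N}\langle Y(Z_t),Y(Z_{t'})\rangle$. There are $c,c'>0$, depending only on $B'$, such that for $0<\eta\le c\min\{1,k/n\}$,*

$$
\ln\mathbb Ee^{-\eta U}\le-\tfrac12\eta i^2|\mathbb EY|_2^2+c'\eta^2n^2/k .
$$

**Lemma SA-5 (Validity).** *There are $c_1,c_2>0$, depending only on $(d,\alpha,\beta,\kappa,L)$, such that for every admissible arm $\nu'$, every $i\le n$ and every $G\in\mathcal G_n$,*

$$
\mathbb E_{\nu'}\exp S_{n,G}(i,\mu(\nu'))\le e^{c_2\Gamma(n)} .
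$$

*Consequently the test ever rejects $\mu(\nu')$ with probability at most $1/T$.*

**Lemma SA-6 (Power).** *Let arm $a$ be $r$-regular with reward function in $\mathcal F$. Let $n\asymp\ln T$ and $0\le\mu^\star-\mu_0\lesssim1/\ln T$ be deterministic, and let $\tau$ be the first pull at which the test rejects $\mu_0$. For large $T$, uniformly over such arms,*

$$
\mathbb E[\tau\wedge n]\le\ln T/K_a+O(\Gamma(\ln T)).
$$

## SA2 Proofs

### SA2.1 Proof of Lemma 1

For scalars $q,\theta\in[\kappa,1-\kappa]$ and $\rho\in[0,1]$, the left side of (2) minus the right side is

$$
H(y)=\rho(1-q)y^2+(q+q\rho\theta-\rho)y-q\theta=(y-\vartheta)\big(\rho(1-q)y+q\theta/\vartheta\big).
$$

Its positive root is unique and simple, so $\vartheta$ is smooth in $(q,\theta,\rho)$. The root is $\theta$ at $\rho=0$ and $1$ at $\rho=1$. For $0<\rho<1$ it lies in $(\theta,1)$, because $H(\theta)<0<H(1)$.

For $\rho<1$, let $F_\rho(y)=q\,\mathrm{kl}(\theta,y)+\ln(1-\rho y)$ and $\psi(q,\theta,\rho)=F_\rho(\vartheta)$. Since $F_\rho'(y)=H(y)/[y(1-y)(1-\rho y)]$,

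$$
F_\rho(y)\ge\psi(q,\theta,\rho)+2\kappa^2(y-\vartheta)^2.\tag{5}
$$

Now let $q,\theta$ be functions. We have $\int p^*=1+\rho J(\rho)$, where

$$
J(\rho)=\int p\,\frac{\vartheta(q,\theta,\rho)-\mu}{1-\rho\,\vartheta(q,\theta,\rho)}.
$$

The continuous function $J$ is negative at 0 and positive near 1, so it has a zero. At a zero, the identity $\int(1-\rho\theta^*)p^*=1-\rho\mu$ gives $\mu(\nu^*)=\mu$.

Let $\nu'=(p',q',\theta')$ have mean at least $\mu$, and take any $\rho\in[0,1)$. Jensen's inequality gives $\mathrm{KL}(p\|p')\ge\int p\ln\frac{1-\rho\theta'}{1-\rho\mu}$. By the chain rule and (5),

$$
\mathrm{KL}(\nu\|\nu')\ge\int p\,\psi(q,\theta,\rho)-\ln(1-\rho\mu)+2\kappa^2\int p\,\big(\theta'-\vartheta(q,\theta,\rho)\big)^2.\tag{6}
$$

At a zero of $J$, equality holds for $\nu'=\nu^*$. This proves minimality. By (6), any two zeros give the same $\theta^*$, and then (2) gives the same $\rho$. ∎

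I record two consequences. First, checking the three outcomes of $(C,CR)$ with (2) gives

$$
e^{g(Z;\theta,\vartheta,\rho)}=1-\rho\Big(\vartheta+\frac{C(R-\vartheta)}{q}\Big),\qquad\vartheta=\vartheta(q,\theta,\rho).\tag{7}
$$

Second, at an $r$-regular arm, (2) gives $\theta^*-\theta\asymp\rho$. Also $|p^*-p|\lesssim\rho$, so $r\le\Delta_a\lesssim\rho$. Hence $\theta^*-\theta$ and $K_a$ are bounded below by positive constants that depend only on $r$ and the class.

### SA2.2 Proof of Lemma SA-1

Stop the history just after the $n$th pull of arm $a$, or at round $T$ if that comes first. By the chain rule, the left side of the claim is the divergence between the two laws of the stopped history.

Let $e^*=d\nu_a/d\nu_a^*$, which is bounded above and away from zero. The stopped history determines the event

$$
\mathcal E=\{\tau<n\}\cup\Big\{\tau=n,\ \sum_{t\le n}\ln e^*(Z_t)\ge nK/2\Big\}.
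$$

For arms in the support of $\Pi_0$, $\ln e^*$ has mean $K+o(1)$. Hoeffding's inequality gives $\mathbb P_0[\mathcal E]\ge1-e^{-cn}$.

For arms in the support of $\Pi_1$, $e^*$ has mean $1+o(1)$ and all other arms have gaps at least $1/n$. Two applications of Markov's inequality give

$$
\mathbb P_1[\mathcal E]\le\frac{AM(n\ln T)^M}{T-n}+(1+o(1))^ne^{-nK/2}\le\frac{(\ln T)^{O(1)}}{T}.
$$

The claim follows from data processing and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. ∎

### SA2.3 Proof of Lemma SA-2

The supports are disjoint, so the likelihood is $\prod_j\prod_t(1+\omega_jh_j(Z_t))$. The posterior mean of $\omega_j$ is therefore $\hat\omega_j$. Since $|\operatorname{artanh}x-x|\le x^2$ for $|x|\le1/2$, both the mean and the second moment of $\operatorname{artanh}h_j$ are $O(w^2/k)$. Using $|\tanh x|\le|x|$,

$$
\mathbb E\hat\omega_j^2\lesssim nw^2/k+(nw^2/k)^2\lesssim nw^2/k.\qquad∎
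$$

### SA2.4 Proof of Theorem 1

Write $\nu_a=(p,q,\theta)$ and take $K,n,\tau$ as in Lemma SA-1. Let $\xi\in(0,1)$ be a small constant. Implied constants do not depend on $\xi$.

**Scales.** Choose $k$ to be the $d$th power of an integer, as follows.

- If $\bar s\ge1/4$, take $k\asymp n^{1/(1+2\bar s)}$ and $u=v=\xi k^{-\bar s}$.
- If $\bar s<1/4$, take $k\asymp n^{1/(1+3\underline s-\bar s)}$, $u=\xi k^{-\alpha/d}$ and $v=\xi k^{-\beta/d}$.

With $w=\max\{u,v\}$, both choices give

$$
nuv\asymp\xi^2n^\gamma,\qquad n^2w^4/k\asymp\xi^4n^\gamma,\qquad nw^2\lesssim k.\tag{8}
$$

**Bumps.** In each of $k$ equal cubes, place four disjoint rescaled copies of a fixed smooth bump of height one. Let $\phi_j$ be a combination of the four copies in cube $j$ whose largest coefficient has absolute value one. Any three homogeneous linear constraints can be imposed on $\phi_j$. For $\omega\in\{\pm1\}^k$, the function $\phi_\omega=\sum_j\omega_j\phi_j$ satisfies

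$$
|\phi_\omega|\le1,\qquad\|\phi_\omega\|_s\lesssim k^{s/d}\quad(s=\alpha,\beta),\qquad\int\phi_\omega^2\ge c_\phi>0,
$$

with constants that do not depend on the coefficients.

**Alternatives.** Put $\delta=\kappa^2c_\phi uv/2$, $\theta^\circ=\theta^*-\delta$ and $\nu^\circ=(p^*,q,\theta^\circ)$. Define $\nu_\omega$ by

$$
p_\omega=p^*(1+uq\phi_\omega),\qquad q_\omega=\frac{q}{1+uq\phi_\omega},\qquad\theta_\omega=\theta^\circ+v\phi_\omega .
$$

Because $p_\omega q_\omega=p^*q$, we have $d\nu_\omega/d\nu^\circ=1+\sum_j\omega_jh_j$, where

$$
h_j=\phi_j(X)\Big[(1-C)\frac{uq}{1-q}+Cv\frac{R-\theta^\circ}{\theta^\circ(1-\theta^\circ)}\Big].
$$

Impose the three constraints

$$
\int\phi_jp^*q=0,\qquad\int\phi_jp^*(uq\theta^\circ+v)=0,\qquad\mathbb E_{\nu_a}h_j=0 .
$$

The first makes $p_\omega$ a density. By regularity and (H2), every $\nu_\omega$ is admissible when $\xi$ is small. The second constraint gives

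$$
\mu(\nu_\omega)=\mu^\star-\delta+uv\int p^*q\phi_\omega^2\ge\mu^\star+\delta,
$$

and $\delta\ge1/n$ for large $T$. Thus Lemma SA-1 applies with $\Pi_0$ the point mass at $\nu_a$ and $\Pi_1$ uniform on the $\nu_\omega$.

**Divergence.** Since $\theta^*-\theta$ is bounded below, $\mathrm{KL}(\nu_a\|\nu^\circ)\le K-c\delta$ for a constant $c>0$. Use $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The third constraint cancels the linear term, so

$$
\mathrm{KL}(\nu_a\|Q_i^1)\le K-c\delta+O(w^2/k)\sum_j\hat\omega_j^2,
$$

where $\hat\omega$ is computed from the first $i-1$ observations. Sum over $i\le\tau$, and extend the sum of the last terms to $i\le n$. Lemmas SA-1 and SA-2 give

$$
\ln T-O(\ln\ln T)\le(K-c\delta)\,\mathbb E\tau+O(n^2w^4/k).
$$

As $\gamma<1$, this first shows $\mathbb E\tau\gtrsim n$. By (8) it then gives

$$
K\,\mathbb E\tau\ge\ln T+(c'\xi^2-c''\xi^4)n^\gamma-O(\ln\ln T)
$$

for constants $c',c''>0$. Fix $\xi$ small and use $P_a(T)\ge\tau$. ∎

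### SA2.5 Proof of Lemma SA-3

If $i<x$, any estimator in $[0,1]$ works. Otherwise use $k=\lceil(i/x)^{1/(2d)}\rceil^d$ equal cubes. Let $p_j,o_j,r_j$ be the probabilities of $\{X\in I_j\}$, $\{X\in I_j,C=1\}$ and $\{X\in I_j,CR=1\}$, and let hats denote frequencies. Put $\tilde\mu=\sum_j\hat p_j\hat r_j/\hat o_j$, with $0/0=0$.

The ratio $r_j/o_j$ is a weighted average of $\theta$ on $I_j$. Hence $\sum_jp_jr_j/o_j$ is within $O((x/i)^{(\beta\wedge1)/(2d)})$ of $\mu(\nu)$. Moreover,

$$
p_j\Big|\frac{\hat r_j}{\hat o_j}-\frac{r_j}{o_j}\Big|\le\kappa^{-1}\big(|\hat o_j-o_j|+|\hat r_j-r_j|\big).
$$

So the stochastic error is at most a constant times the $\ell_1$ error of an empirical law on $3k$ points. By Cauchy–Schwarz and McDiarmid's inequality, that error is at most $\sqrt{3k/i}+\sqrt{2x/i}\lesssim(x/i)^{1/4}$ with probability at least $1-e^{-x}$. Take $\chi=\min\{1/4,(\beta\wedge1)/(2d)\}$. ∎

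### SA2.6 Proof of Lemma SA-4

The cells contribute independently. In cell $j$, the number $\mathsf N_j$ of observations is Poisson with mean at most $\Lambda=B'n/k$. Put

$$
S=\sum_tY_j(Z_t),\qquad V=\sum_tY_j(Z_t)^2,\qquad s_0=\mathbb ES=i\,\mathbb EY_j .
$$

The contribution of the cell is $U_j=S^2-V$. We have $|s_0|\le\Lambda$, $\operatorname{Var}S=\mathbb EV\le\Lambda$ and $\mathbb EU_j=s_0^2$. Choose $c$ so that $\eta\le1/3$ and $\eta\Lambda\le1/24$. It suffices to prove

$$
\ln\mathbb Ee^{-\eta U_j}\le-\eta s_0^2/2+O(\eta^2\Lambda^2).\tag{9}
$$

Suppose $\Lambda\le1$. Since $U_j\ge-\mathsf N_j$ and $|U_j|\le\mathsf N_j(\mathsf N_j-1)$, Taylor's theorem gives

$$
\mathbb Ee^{-\eta U_j}\le1-\eta s_0^2+\eta^2\,\mathbb E\big[\mathsf N_j^2(\mathsf N_j-1)^2e^{\mathsf N_j}\big].
$$

The last expectation is $O(\Lambda^2)$, which proves (9).

Suppose $\Lambda>1$. Write

$$
-U_j=-s_0^2-2s_0(S-s_0)+E+(V-\mathbb EV),\qquad E=\mathbb EV-(S-s_0)^2 .
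$$

For $|x|\le1$, the compound Poisson formula bounds both $\ln\mathbb Ee^{x(S-s_0)}$ and $\ln\mathbb Ee^{x(V-\mathbb EV)}$ by $x^2\Lambda$.

The variable $E$ is centered, is at most $\Lambda$, and satisfies $\mathbb EE^2\le\mathbb E(S-s_0)^4\le\Lambda+3\Lambda^2\le4\Lambda^2$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\ln\mathbb Ee^{3\eta E}\le36\eta^2\Lambda^2$. Hölder's inequality with three equal exponents yields

$$
\ln\mathbb Ee^{-\eta U_j}\le-\eta s_0^2+12\eta^2s_0^2\Lambda+12\eta^2\Lambda^2+3\eta^2\Lambda,
$$

which implies (9). ∎

### SA2.7 Proof of Lemma SA-5

Write $\nu'=(p',q',\theta')$. Let $f'=\theta'$ if $\beta\ge\alpha$, and $f'=q'$ otherwise.

**Step 1: an exact identity.** In both cases,

$$
\mathbb E_{\nu'}\big[e^{\ell(Z,f'(X))}\mid X\big]=1-\hat\rho\,\theta'(X).\tag{10}
$$

In the first case, the likelihood ratio for $R$ has conditional mean one. In the second, the factor $\mathsf b_{\hat f}(C)/\mathsf b_{q'}(C)$ changes the observation probability to $\hat f$, and (7) gives the claim.

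Choose $f\in\mathcal N_n$ within $\varepsilon$ of $f'$, and put $e=f'-f$. The mean value theorem gives $\ell_f(Z)+\zeta(Z)e(X)\le\ell(Z,f'(X))$. Let $\mathcal Z=\mathbb E_{\nu'}\exp\ell_f$ and $dQ=\mathcal Z^{-1}\exp(\ell_f)\,d\nu'$. By (10) and Jensen's inequality,

$$
\ln\mathcal Z\le\ln(1-\hat\rho\mu(\nu'))-\mathbb E_Q[\zeta e].
$$

Bounding the minimum in $S_{n,G}$ by its value at $f$, we obtain

$$
\ln\mathbb E_{\nu'}\exp S_{n,G}(i,\mu(\nu'))\le i\,\big|\mathbb E_Q[\zeta e]\big|+\ln\mathbb E_Q\exp(-W_i).\tag{11}
$$

**Step 2: the bias.** Since $\ell_f$ is bounded, the covariate density under $Q$ is bounded above and below. Let $z(x)=\mathbb E_Q[\zeta\mid X=x]$.

The penalty in $\ell_f$ depends only on $X$, so it cancels from this conditional mean. Thus $z(x)$ is a smooth function of $\hat\rho$ and the values at $x$ of $q',\theta',f,\hat f,\hat\theta$ and, when used, $\hat\vartheta$. By (H2), $\|z\|_{\alpha\wedge\beta}\lesssim1$.

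Let $e_m$ be the piecewise Taylor polynomial of $e$ at level $m$, so that $|e-e_m|\lesssim k_m^{-\bar s}$. From (1), $m_0\le m_1$. Decompose

$$
e=e_{m_0}+\sum_{m=m_0+1}^{m_1}(e_m-e_{m-1})+(e-e_{m_1}).
$$

Because $|e|\le\varepsilon\lesssim k_{m_0}^{-\bar s}$, each piecewise polynomial term of level $m$, including the first, is $O(k_m^{-\bar s})$. By equivalence of norms on polynomials, so are its coefficients in the rescaled monomials. Its contribution to $|\mathbb E_Q[\zeta e]|$ is therefore $O(k_m^{-\bar s})\sum_\iota|\mathbb E_QY^{m,\iota}|_1$.

The last term contributes $O(k_{m_1}^{-\bar s})\,\mathbb E_Q|z(X)|$. On each cube of level $m_1$, $z$ is within $O(k_{m_1}^{-\underline s})$ of its Taylor polynomial. Under $Q$, the Gram matrix of the rescaled monomials on that cube has eigenvalues of order $1/k_{m_1}$. So the $L^1(Q)$ norm of a polynomial on the cube is at most a constant times the sum of the absolute values of its integrals against those monomials. Summing over cubes,

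$$
\mathbb E_Q|z(X)|\lesssim\sum_\iota|\mathbb E_QY^{m_1,\iota}|_1+k_{m_1}^{-\underline s}.
$$

Put $x_{m,\iota}=i\,|\mathbb E_QY^{m,\iota}|_2$. Cauchy–Schwarz and the definition of $m_1$ give

$$
i\,\big|\mathbb E_Q[\zeta e]\big|\lesssim\sum_{m,\iota}k_m^{1/2-\bar s}x_{m,\iota}+n^\gamma.\tag{12}
$$

**Step 3: the penalty.** For $m\ge m_0$,

$$
\eta_mn/k_m=c_1\big(n/k_m^{1+2\bar s}\big)^{1/3}\le c_1 .
$$

Both lines of (1) satisfy $(1-\bar s)(1-\gamma)\le\underline s+\bar s$, so $\eta_m\lesssim c_1$ for $m\le m_1$. Fix $c_1$ small enough that Lemma SA-4 applies under $Q$ at every level. With $\Gamma_m=n^{2/3}k_m^{(1-4\bar s)/3}$,

$$
\eta_m^2n^2/k_m\asymp k_m^{1-2\bar s}/\eta_m\asymp\Gamma_m.\tag{13}
$$

A Poisson variable of mean $i$ equals $i$ with probability at least $1/(3\sqrt i)$. Also $\sum_{m,\iota}\lambda_m\le1$. Poissonization, Hölder's inequality and Lemma SA-4 give

$$
\ln\mathbb E_Q\exp(-W_i)\le\ln(3\sqrt n)+\sum_{m,\iota}\lambda_m\Big(-\tfrac12\eta_mx_{m,\iota}^2+O(\Gamma_m)\Big).
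$$

Add this to (12) and maximize over each $x_{m,\iota}$. By (13), the right side of (11) is at most a constant times $n^\gamma+\sum_m\Gamma_m/\lambda_m$. There are three cases.

- If $\bar s>1/4$, then $\Gamma_m$ decreases geometrically from $\Gamma_{m_0}\asymp n^\gamma$.
- If $\bar s<1/4$, then $\Gamma_m$ increases geometrically to $\Gamma_{m_1}\asymp n^\gamma$.
- If $\bar s=1/4$, then $\Gamma_m=n^{2/3}$ on each of $O(1+\ln n)$ levels. There is only one level if $\underline s=\bar s$.

The weights $1/\lambda_m$ grow at most quadratically from either end, so the sum is $O(\Gamma(n))$ in every case. This fixes $c_2$. The last claim of the lemma follows from Markov's inequality and a union bound over $(i,n,G)$ in (4). ∎

### SA2.8 Proof of Lemma SA-6

Write $\nu_a=(p,q,\theta)$, with $\rho$ and $\theta^*$ from Lemma 1. Let $f^*=\theta^*$ if $\beta\ge\alpha$, and $f^*=q$ otherwise. Choose a guess at resolution $n$ with

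$$
|\hat\theta-\theta|\le\varepsilon,\qquad|\hat f-f^*|\le\varepsilon,\qquad|\hat\rho-\rho|\le1/n\le\varepsilon^2 .
$$

If $\alpha>\beta$, then $\hat\vartheta=\theta^*+O(\varepsilon)$, so regularity ensures that the guess is retained for large $T$. For large $T$ we also have $n\le N$. By (H1), (3) and (1), the quantities $n\varepsilon^2$, $\ln|\mathcal N_n|$ and $\ln|\mathcal G_n|$ are all $O(n^\gamma)$.

**Step 1: the minimum over the net.** Direct calculation gives

$$
\mathbb E[\ell(Z,y)\mid X]=\begin{cases}F_{\hat\rho}(y)-q\,\mathrm{kl}(\theta,\hat\theta),&\beta\ge\alpha,\\ F_{\hat\rho}(\hat\vartheta)-q\,\mathrm{kl}(\theta,\hat\theta)+\mathrm{kl}(q,y)-\mathrm{kl}(q,\hat f),&\alpha>\beta.\end{cases}\tag{14}
$$

By (5) and Pinsker's inequality, this is at least $\psi(q,\theta,\rho)+2\kappa^2(y-f^*)^2-O(\varepsilon^2)$.

Let $g^*=g(Z;\theta,\theta^*,\rho)$, whose conditional mean is $\psi(q,\theta,\rho)$, and put $D_f=g^*-\ell_f$. Then

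$$
|D_f|\lesssim|f-f^*|+\varepsilon,\qquad\mathbb E[D_f\mid X]\le-\kappa^2(f-f^*)^2+O(\varepsilon^2).
$$

For a small constant $x>0$, it follows that

$$
\mathbb Ee^{xD_f}\le1+x\,\mathbb ED_f+x^2\,\mathbb ED_f^2\le1+O(\varepsilon^2).
$$

The maximal inequality for nonnegative supermartingales and a union bound over the net give

$$
\mathbb E\max_{f\in\mathcal N_n}\max_{0\le i\le n}\sum_{t\le i}D_f(Z_t)\lesssim n\varepsilon^2+\ln|\mathcal N_n|+1\lesssim n^\gamma.\tag{15}
$$

**Step 2: the penalty.** Differentiating (14) at $y=\hat f$ gives $\mathbb E[\zeta\mid X]=O(\varepsilon)$. Fix $(m,\iota)$. Let $\bar y=\mathbb EY^{m,\iota}$, whose coordinates are $O(\varepsilon/k_m)$, and $\tilde Y_t=Y^{m,\iota}(Z_t)-\bar y$. Then

$$
U_i^{m,\iota}=i(i-1)|\bar y|_2^2+2(i-1)\sum_{t\le i}\langle\bar y,\tilde Y_t\rangle+\sum_{t\ne t'\le i}\langle\tilde Y_t,\tilde Y_{t'}\rangle .
$$

Both sums are martingales in $i$. Two observations share a cube with probability $O(1/k_m)$, and centering a kernel does not increase its second moment. Hence $\mathbb E\langle\tilde Y_1,\tilde Y_2\rangle^2\lesssim1/k_m$. Doob's inequality gives

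$$
\mathbb E\max_{i\le n}|U_i^{m,\iota}|\lesssim\frac{n^2\varepsilon^2}{k_m}+\frac{n^{3/2}\varepsilon}{k_m}+\frac n{\sqrt{k_m}} .
$$

Use $\eta_mn/k_m\lesssim1$, (13) and $\Gamma_m\lesssim n^\gamma$ to get

$$
\mathbb E\max_{i\le n}|W_i|\lesssim n\varepsilon^2+\sqrt n\,\varepsilon+\max_m\sqrt{\Gamma_m}\lesssim n^\gamma.\tag{16}
$$

**Step 3: stopping.** Let $V_i=\sum_{t\le i}g^*(Z_t)-i\ln(1-\hat\rho\mu_0)$. This random walk has bounded increments and drift $K_a+O(1/\ln T)$. By (15) and (16), there is $\Xi\ge0$ with $\mathbb E\Xi\lesssim n^\gamma$ such that $S_{n,G}(i,\mu_0)\ge V_i-\Xi$ for all $i\le n$.

Let $\sigma=\tau\wedge n$. The test has not rejected before pull $\sigma$, so (4) gives $V_\sigma\le\ln T+O(\Gamma(n))+\Xi$. By Wald's identity,

$$
\big(K_a-O(1/\ln T)\big)\,\mathbb E\sigma\le\ln T+O(\Gamma(n)).
$$

The claim follows because $\sigma\le n\asymp\ln T$ and $K_a$ is bounded below. ∎

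### SA2.9 Proof of Theorem 2

Fix an optimal arm $a^\star$. Let $\mathcal E$ be the event on which:

- $|\tilde\mu(i,2\ln T)-\mu(\nu_a)|\le b(i)$ for every arm $a$ and every $i\le T$;
- the test on arm $a^\star$ never rejects $\mu^\star$.

By Lemmas SA-3 and SA-5, $\mathcal E$ fails with probability at most $(A+1)/T$.

On $\mathcal E$ we have $\hat\mu\le\mu^\star$, so by monotonicity $a^\star$ is never removed. A suboptimal arm with $i$ pulls is then selected in step 3 only if $2b(i)\ge\Delta_a$. This requires

$$
i<n_a:=1+\big\lfloor2\ln T\,(2c_0/\Delta_a)^{1/\chi}\big\rfloor .
$$

Hence $\mathbb EP_a(T)\le N+n_a+A+1$ on every bandit of the class. This proves Assumption 1.

Now let arm $a$ be $r$-regular with reward function in $\mathcal F$. For large $T$ we have $2c_0n_0^{-\chi/2}<r$, so the leader is suboptimal with probability at most $Ae^{-\sqrt{n_0}}$.

If the leader is optimal and $\mathcal E$ holds, then $\hat\mu\ge\mu_0:=\mu^\star-2b(N)$, where $b(N)\lesssim1/\ln T$. In that case $P_a(T)\le n_0+\tau\wedge n_a$, with $\tau$ the first pull at which the test on arm $a$ rejects $\mu_0$. Therefore

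$$
\mathbb EP_a(T)\le A+1+(N+n_a)Ae^{-\sqrt{n_0}}+n_0+\mathbb E[\tau\wedge n_a].
$$

The terms before the last sum to $O((\ln T)^\gamma)$. Lemma SA-6 with $n=n_a$ bounds the last. ∎

### SA2.10 Proof of Theorem 3

Use $K,n,\tau$ from Lemma SA-1 and the bumps from the proof of Theorem 1. Take $k\asymp n^{d/(d+2\beta)}$ and $v=\xi k^{-\beta/d}$, so that $nv^2\asymp\xi^2k$ and $n^2v^4/k\asymp\xi^4k$. For $\omega\in[-1,1]^k$ let $\nu_\omega=(p,q,\theta+v\phi_\omega)$. Impose

$$
\int\phi_jp=0,\qquad\int\phi_j\,pq\,(\operatorname{logit}\theta-\operatorname{logit}\theta^*)=0.\tag{17}
$$

**Regularity.** The mean of $\nu_\omega$ equals that of $\nu_a$. The function $J$ in the proof of Lemma 1 changes sign at its unique zero $\rho$. Its analogues for $\nu_\omega$ converge to it locally uniformly on $[0,1)$, uniformly in $\omega$. So their zeros $\rho_\omega$ converge to $\rho$.

Since $\alpha\ge\beta$, (H2) gives $\|\theta_\omega^*-\theta^*\|_\beta\lesssim\xi+|\rho_\omega-\rho|$. Also $p^*_\omega\to p^*$ uniformly. For small $\xi$ and large $T$, every $\nu_\omega$ is therefore $r$-regular with a common $r>0$.

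**The first-order constant increases.** The envelope theorem and (2) give

$$
\partial_\theta\psi=q(\operatorname{logit}\theta-\operatorname{logit}\vartheta)=q\ln\Big(1-\frac{\rho}{q+\rho(1-q)\vartheta}\Big).
$$

Also $\partial_\theta\vartheta=q(1-\rho\vartheta)/H'(\vartheta)>0$. As $\rho>0$ and $q\le1-\kappa$, the derivative $\partial^2_\theta\psi$ is bounded below by a positive constant.

Apply (6) to $\nu_\omega$ with the original $\rho$, and expand $\psi$ in $\theta$. The linear term vanishes by (17). For $\omega\in\{\pm1\}^k$, the constant of $\nu_\omega$ thus satisfies $K_\omega\ge K+cv^2$, and so

$$
\ln T/K_\omega\le\ln T/K-c'\xi^2k.\tag{18}
$$

**The policy cannot use the increase.** Apply Lemma SA-1 with $\Pi_0$ uniform on $\{\nu_\omega:\omega\in\{\pm1\}^k\}$ and $\Pi_1$ the point mass at $\nu^\dagger=(p^*,q,\theta^*+1/n)$. All these arms have observation probability $q$.

We have $d\nu_\omega/d\nu_a=1+\sum_j\omega_jh_j$ with $h_j=v\phi_jC(R-\theta)/(\theta(1-\theta))$, and $|\mathbb E_{\nu_\omega}h_j|\lesssim v^2/k$. By Lemma SA-2, $Q_i^0=\nu_{\hat\omega}$ and $\mathbb E_0\hat\omega_j^2\lesssim nv^2/k$. A Taylor expansion, whose linear term again vanishes by (17), gives

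$$
\mathrm{KL}(\nu_{\hat\omega}\|\nu^\dagger)\le K+O(1/n)+O(v^2/k)\sum_j\hat\omega_j^2 .
$$

Lemma SA-1 now yields

$$
\mathbb E_0\tau\ge\ln T/K-O(\xi^4k)-O(\ln\ln T).
$$

Some sign vector $\omega$ has $\mathbb EP_a(T)$ at least this large. Compare with (18) and fix $\xi$ small. ∎
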